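\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cu}{\mathbb{C}_u}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{A Short Proof of Scale-free Non-collaborative Synchronization
  for a Class of Neutrally Stable Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Liu, Saberi and Stoorvogel showed that a single linear protocol, fed
  only by relative outputs, synchronizes identical stabilizable,
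  detectable and neutrally stable agents over every fixed directed
  graph with a spanning tree. In continuous time the agents are also
  assumed to be minimum phase with all infinite zeros of order one. In
  discrete time the measurements are scaled by a local bound on the
  in-degree. We give short proofs of both results under the same
  assumptions. In continuous time, Euclidean division reduces the agent
  to scalar positive real functions, from which a protocol can be read
  off. In discrete time, one inequality for an eigenvector proves the
  result and gives a formula for a sufficient bound on the gain.
\end{abstract}

\section{Introduction}

In a multi-agent system (MAS) with diffusive coupling, agent $i$
measures a weighted sum
\[
  \zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j)
\]
of differences between its output and those of its neighbors. A protocol
is \emph{non-collaborative} if $\zeta_i$ is its only input.
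Collaborative protocols, such as that of \cite{li}, also exchange
controller states. A protocol tuned to one network can fail when the
network grows \cite{tegling}. This motivates \emph{scale-free} designs,
which depend on the agent model alone.

For neutrally stable agents, Tuna \cite{tuna-c,tuna-d} obtained such
designs when the full relative state is measured or the full state is
actuated. Liu, Saberi and Stoorvogel \cite{lss} allowed general input and
output matrices, under Assumptions \ref{ass-c} and \ref{ass-d} below.
Their continuous-time proof uses the theory of squaring down
\cite{squaring} to make the agent left-invertible. It then passes to the
special coordinate basis \cite{scb}, builds an observer and applies
LaSalle's principle. Their discrete-time proof combines two Lyapunov
functions and shrinks the gain three times to absorb the cross terms.
Necessary and sufficient solvability conditions are studied further in
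\cite{ssl}; our comparison of proofs is with \cite{lss}.

The objective of this paper is to prove the main results of \cite{lss},
its Theorems 3 and 5, by simpler means.
\begin{enumerate}
\item In continuous time, we diagonalize the transfer matrix of the
  agent and replace each nonzero diagonal entry by a sum of simple
  fractions with positive residues. Solvability follows at once
  (Theorem \ref{th-c}). The argument needs no squaring-down theory,
  special coordinates, observer or Lyapunov function, and it does not
  distinguish between left-, right- and non-invertible agents.
\item In discrete time, we test the closed loop on a single eigenvector.
  The observer error is then a bounded multiple of the input, and one
  inequality replaces the Lyapunov estimates (Theorem \ref{th-d}).
\end{enumerate}
Theorem 3 of \cite{lss} also asserts that a particular observer-based
protocol works. We recover this in Theorem \ref{th-obs}, together with
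the existence of its parameters, and we obtain the full-state results as
corollaries. No result of \cite{lss} is used. Its necessary conditions
for single-input, single-output agents are separate statements and are
not treated here.

The ingredients are classical. The decomposition along Laplacian
eigenvalues is as in \cite{fax}. The diagonalization is the one behind the
Smith--McMillan form, and its use with stable proper factors belongs to
the factorization approach \cite{vidyasagar}. Positive realness of the
loop appears in \cite{lss} as a necessary condition; here it is the means
of construction. The energy identities in Lemma \ref{lem-eig} are the
usual passivity identities; see \cite[Lemma 2]{zcg} for the discrete-time
one in a consensus setting. A related frequency-domain approach, based on
the residues at the marginal poles, is developed in \cite{wcq}. Our
contribution is the way these ingredients are combined.

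\subsection*{Notations and Background}

We write $M\T$, $M^*$ and $\|M\|$ for the transpose, the conjugate
transpose and the spectral norm. The unstable region $\Cu$ is
$\{\re s\ge0\}$ in continuous time and $\{|s|\ge1\}$ in discrete time. A
square matrix is \emph{stable} if it has no eigenvalue in $\Cu$. It is
\emph{neutrally stable} if its eigenvalues in $\Cu$ are semi-simple and
lie on the boundary. In that case there is a real $P>0$ with
\begin{equation}\label{P}
  PA+A\T P\le0 \ \ \text{(continuous time)},\qquad
  A\T PA-P\le0 \ \ \text{(discrete time)}.
\end{equation}
A real rational matrix is \emph{stable} if it is proper and has no pole
in $\Cu$, and \emph{bistable} if it also has a stable inverse.

We use the Hautus tests \cite{kailath}. An eigenvalue of $A$ is
controllable if no associated left eigenvector annihilates $B$, and
observable if no associated right eigenvector lies in $\ker C$.
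Stabilizability and detectability mean that all eigenvalues in $\Cu$ are
controllable and observable, respectively. An eigenvalue that is both
controllable and observable is a pole of $C(sI-A)^{-1}B$.

A directed graph with weights $a_{ij}\ge0$, $a_{ii}=0$, has the Laplacian
$L=[\ell_{ij}]$ with $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for
$i\ne j$. Thus $L\mathbf 1=0$. If the graph contains a directed spanning
tree, then $0$ is an algebraically simple eigenvalue of $L$ \cite{ren}.

\section{Problem formulation}

The MAS consists of $N$ agents
\begin{equation}\label{agent}
  x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad
  \zeta_i=\sum_{j=1}^N\ell_{ij}y_j,
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$. Here $x_i^+$ stands for
$\dot x_i(t)$ or $x_i(t+1)$. In discrete time, as in \cite{lss}, each
$a_{ij}$ is first divided by $1+\bar d_i$, where
$\bar d_i\ge\sum_j a_{ij}$, and $L$ is the Laplacian of the scaled
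weights. Hence $\ell_{ii}<1$ in discrete time.

\begin{problem}\label{prob}
  Using only $(A,B,C)$, find a protocol
  \begin{equation}\label{protocol}
    x_{i,c}^+=A_cx_{i,c}+B_c\zeta_i,\qquad u_i=F_cx_{i,c}+G_c\zeta_i
  \end{equation}
  such that $x_i(t)-x_j(t)\to0$ for all $i,j$, for every $N$, every fixed
  graph containing a directed spanning tree, and all initial conditions.
\end{problem}

\section{Sufficient conditions for solvability}

Let $\Omega$ be the set of nonzero $\lambda\in\C$ with
$\re(1/\lambda)>0$ in continuous time, and with $\re(1/\lambda)>\frac12$
in discrete time. The \emph{$\lambda$-loop} is one agent connected to one
copy of the protocol through $\zeta=\lambda y$. Its state matrix is
\begin{equation}\label{loop}
  \mathcal A_0+\lambda\mathcal A_1=
  \begin{pmatrix}A+\lambda BG_cC&BF_c\\ \lambda B_cC&A_c\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem-net}
  A protocol solves Problem \ref{prob} if \eqref{loop} is stable for all
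  $\lambda\in\Omega$.
\end{lemma}

\begin{proof}
  By Gershgorin's theorem, a nonzero eigenvalue $\lambda$ of $L$ satisfies
  $|\lambda-\ell_{ii}|\le\ell_{ii}$ for some $i$. This says that
  $\re(1/\lambda)\ge1/(2\ell_{ii})$, so $\lambda\in\Omega$. Choose $W$
  with first column $\mathbf 1$ such that $W^{-1}LW$ is upper triangular.
  Its diagonal is $0,\lambda_2,\dots,\lambda_N$ with $\lambda_k\in\Omega$.
  The stack $\xi$ of the states $\xi_i=(x_i,x_{i,c})$ obeys
  $\xi^+=(I\otimes\mathcal A_0+L\otimes\mathcal A_1)\xi$. The components
  $\eta_2,\dots,\eta_N$ of $\eta=(W^{-1}\otimes I)\xi$ therefore obey a
  block triangular system with stable diagonal blocks
  $\mathcal A_0+\lambda_k\mathcal A_1$. They tend to zero, and so does
  each $\xi_i-\eta_1$.
\end{proof}

The next lemma handles the protocols of \cite{lss}. It is not needed for
Theorem \ref{th-c}. Given $P>0$ satisfying \eqref{P}, put
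\[
  F=B\T P,\ \ \beta=0\ \ \text{(continuous time)},\qquad
  F=B\T PA,\ \ \beta=\|B\T PB\|\ \ \text{(discrete time)}.
\]

\begin{lemma}\label{lem-eig}
  Let $(A,B)$ be stabilizable, and let $\kappa\in\C\setminus\{0\}$ and
  $\gamma\ge0$ satisfy $2\re(1/\kappa)>\beta+2\gamma$. If $s\in\Cu$ and
  the complex vectors $x,u$ satisfy
  \[
    sx=Ax+Bu,\qquad \|Fx+u/\kappa\|\le\gamma\|u\|,
  \]
  then $u=0$ and $x=0$.
\end{lemma}

\begin{proof}
  Let $Q\ge0$ be minus the left side of the relevant inequality in
  \eqref{P}. Substituting $sx=Ax+Bu$ gives, in continuous and discrete
  time respectively,
  \begin{align*}
    2(\re s)\,x^*Px+x^*Qx&=2\re(u^*Fx),\\
    (|s|^2-1)\,x^*Px+x^*Qx&=2\re(u^*Fx)+u^*B\T PBu.
  \end{align*}
  Both terms on the left are nonnegative, and the right side is at most
  $(\beta+2\gamma-2\re(1/\kappa))\|u\|^2$. Hence $u=0$, so that $Fx=0$ and
  $Ax=sx$, and both terms on the left vanish. If $x\neq0$, then $s$ is on
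  the boundary of $\Cu$ and $Qx=0$. In either case this gives
  $A\T Px=\bar sPx$ and $B\T Px=0$, contradicting stabilizability.
\end{proof}

\section{Scale-free protocol design: Continuous-time case}

Let $G(s)=C(sI-A)^{-1}B$ have normal rank $r$. Then the system matrix
\[
  R(s)=\begin{pmatrix}sI-A&-B\\ C&0\end{pmatrix}
\]
has normal rank $n+r$.

\begin{assumption}\label{ass-c}
  The continuous-time agent is
  \begin{enumerate}
  \item stabilizable and detectable;
  \item neutrally stable;
  \item minimum phase, that is, $\rank R(s)=n+r$ for all $s\in\Cu$;
  \item of uniform rank with infinite zeros of order one, that is,
    $\rank CB=r$.
  \end{enumerate}
\end{assumption}

\begin{remark}
  This is Assumption 1 of \cite{lss}. We allow $r<\min(m,p)$, so the agent
  need not be invertible from either side. Blocks of the matrices below
  may be empty.
\end{remark}

\subsection{Protocol design for partial-state coupling}

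\noindent\textbf{Step I: Reduction to scalar positive real functions}

\begin{lemma}\label{lem-diag}
  Under Assumption \ref{ass-c}, there are bistable matrices $U,V$ and
  finite subsets $M_1,\dots,M_r$ of the imaginary axis such that
  \begin{equation}\label{normal}
    UGV=\begin{pmatrix}\diag(h_1,\dots,h_r)&0\\0&0\end{pmatrix},\qquad
    h_k(s)=\frac1{s+1}+\sum_{\mu\in M_k}\frac1{s-\mu}.
  \end{equation}
  Each $1/h_k$ is finite and has nonnegative real part on $\Cu$.
\end{lemma}

\begin{proof}
  Write $G$ as a real polynomial matrix in $w=1/(s+1)$ divided by a scalar
  polynomial in $w$. The polynomial matrix can be diagonalized by swapping
  rows or columns and adding polynomial multiples of one to another.
  Indeed, use these operations to put in the corner a nonzero entry of
  the least attainable degree. Division by it clears its row and column,
  since a nonzero remainder would have smaller degree. Then repeat on the
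  remaining block. Polynomials in $w$ are stable, so we obtain bistable
  $U,V$ with
  \[
    UGV=\begin{pmatrix}\diag(g_1,\dots,g_r)&0\\0&0\end{pmatrix},\qquad
    g_k\not\equiv0 .
  \]
  Each $g_k$ has three properties.

  \emph{Its poles in $\Cu$ are simple and lie on the imaginary axis.} This
  holds for $(sI-A)^{-1}$ by neutral stability, and $U,V$ have no poles in
  $\Cu$.

  \emph{It has relative degree one.} As $s\to\infty$, the matrix $sUGV$
  tends to $U(\infty)CBV(\infty)$, which has rank $r$.

  \emph{It has no zero in $\Cu$.} Fix $s_0\in\Cu$ and let $y$ be the $k$th
  column of $U^{-1}$. The equation $Gu=y$ has a rational solution, hence
  so does $R\binom xu=\binom0y$. Some minor of $R$ of the maximal order
  $n+r$ is nonzero at $s_0$. Cramer's rule for this minor gives a solution
  with no pole at $s_0$. The $k$th row of $UGu=Uy$ now reads
  $g_k\,(V^{-1}u)_k=1$, so $1/g_k$ has no pole at $s_0$.

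  Let $M_k$ be the set of poles of $g_k$ in $\Cu$. It is closed under
  conjugation, so $h_k$ is real rational. At every point of
  $\Cu\setminus M_k$ the first term of $h_k$ has positive real part and
  the others have nonnegative real part. This proves the claim about
  $1/h_k$. Thus $h_k$ and $g_k$ both have relative degree one, no zeros in
  $\Cu$, and the same simple poles there. So $h_k/g_k$ is bistable, and
  multiplying the $k$th column of $V$ by it gives \eqref{normal}.
\end{proof}

\noindent\textbf{Step II: Design of the protocol}

\begin{tcolorbox}[colback=white]
  Let $V_1$ consist of the first $r$ columns of $V$, and $U_1$ of the first
  $r$ rows of $U$. Take
  \begin{equation}\label{K}
    u_i=-K(s)\zeta_i,\qquad K=V_1U_1,
  \end{equation}
  realized in the form \eqref{protocol} with $A_c$ stable. Any minimal
  realization will do, since $K$ is stable.
\end{tcolorbox}

\begin{theorem}\label{th-c}
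  For continuous-time agents satisfying Assumption \ref{ass-c}, Problem
  \ref{prob} is solvable, and protocol \eqref{K} solves it.
\end{theorem}

\begin{proof}
  Let $\lambda\in\Omega$, that is, $\re\lambda>0$. Add a signal $d$ to the
  agent's input in the $\lambda$-loop. By \eqref{normal}, the transfer
  matrix from $d$ to $y$ is
  \[
    G(I+\lambda KG)^{-1}
    =U^{-1}\begin{pmatrix}
      \diag\Bigl(\dfrac1{\lambda+1/h_k}\Bigr)&0\\[1ex]0&0
    \end{pmatrix}V^{-1}.
  \]
  It has no pole in $\Cu$, because $\re(\lambda+1/h_k)>0$ there.

  It remains to exclude hidden modes. Suppose that $(x,x_c)$ is a right
  eigenvector of \eqref{loop} for $s\in\Cu$ with $Cx=0$. Then
  $A_cx_c=sx_c$, so $x_c=0$. Then $Ax=sx$, so $x=0$ by detectability, a
  contradiction. The same argument for left eigenvectors, using
  stabilizability, shows that every eigenvalue in $\Cu$ is controllable
  from $d$. Such an eigenvalue would therefore be a pole of the transfer
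  matrix. Hence \eqref{loop} is stable, and Lemma \ref{lem-net} applies.
\end{proof}

\subsection{The observer-based protocol}

Solvability is now established. We turn to the particular protocol of
\cite{lss}. Consider a pre-compensator
\begin{equation}\label{pre}
  \dot q_i=A_pq_i+B_pv_i,\qquad u_i=C_pq_i+D_pv_i,
\end{equation}
and let $(\tilde A,\tilde B,\tilde C)$ be the compensated agent, with state
$z_i=(x_i,q_i)$ and input $v_i$. Call \eqref{pre} \emph{admissible} if
$A_p$ is stable, $(\tilde A,\tilde B)$ is stabilizable, and, for some
invertible $S$ and some basis of the output space,
\begin{equation}\label{coord}
  S\tilde AS^{-1}=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},
  \quad S\tilde B=\begin{pmatrix}0\\ \bar B\end{pmatrix},
  \quad \tilde CS^{-1}=\begin{pmatrix}\bar C&0\\0&I\end{pmatrix}
\end{equation}
with $\bar B$ invertible and $(\bar C,A_{11})$ detectable. Every
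pre-compensator allowed in \cite{lss} has these properties. The matrix
$\tilde A$ is neutrally stable, since it is block triangular with diagonal
blocks $A$ and the stable $A_p$.

\begin{tcolorbox}[colback=white]
  Choose $\rho>0$, $P>0$ with $P\tilde A+\tilde A\T P\le0$, and $H$ with
  $A_{11}-H\bar C$ stable. Split $\zeta_i=(\zeta_{1i},\zeta_{2i})$ as in
  \eqref{coord}, and drive \eqref{pre} by
  \begin{equation}\label{obs}
    \dot{\hat z}_i=(A_{11}-H\bar C)\hat z_i+H\zeta_{1i}+A_{12}\zeta_{2i},
    \qquad
    v_i=-\rho\tilde B\T PS^{-1}\begin{pmatrix}\hat z_i\\ \zeta_{2i}\end{pmatrix}.
  \end{equation}
\end{tcolorbox}

\begin{theorem}\label{th-obs}
  Under Assumption \ref{ass-c}, an admissible pre-compensator exists. For
  every admissible pre-compensator and all $\rho,P,H$ as above, protocol
  \eqref{pre}, \eqref{obs} solves Problem \ref{prob}.
\end{theorem}

\begin{proof}
  \emph{Synchronization.} Let $\lambda\in\Omega$, and suppose that
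  $(z,\hat z)$ is an eigenvector of the $\lambda$-loop for some $s\in\Cu$.
  Write $Sz=(z_1,z_2)$. The vector $e=\lambda z_1-\hat z$ satisfies
  $se=(A_{11}-H\bar C)e$, so $e=0$ and $v=-\rho\lambda\tilde B\T Pz$.
  Lemma \ref{lem-eig} for $(\tilde A,\tilde B)$, with $\kappa=\rho\lambda$
  and $\gamma=0$, gives $z=0$. Then $\hat z=0$, a contradiction. Now apply
  Lemma \ref{lem-net}.

  \emph{Existence.} Let \eqref{pre} be a minimal realization of $V_1$, and
  apply the feedback $v=d-U_1(s)y$ with $U_1$ realized minimally. This loop
  is stable by the proof of Theorem \ref{th-c} with $\lambda=1$, so
  $(\tilde A,\tilde B)$ is stabilizable. Its transfer matrix from $d$ to
  $y$ is
  \[
    T=U^{-1}\begin{pmatrix}\diag\bigl((1+1/h_k)^{-1}\bigr)\\0\end{pmatrix},
  \]
  which is injective at every point of $\Cu$.

  By \eqref{normal}, $\tilde C\tilde B=\lim_{s\to\infty}sGV_1$ has full
  column rank. We can therefore use the standard coordinates for relative
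  degree one (compare \cite{ssn}). Choose the output basis so that
  $\tilde C\tilde B=\binom0I$, and let $\tilde C_2$ be the last $r$ rows of
  $\tilde C$. The splitting $\ker\tilde C_2\oplus\im\tilde B$ of the state
  space gives \eqref{coord} with $\bar B=I$.

  Finally, let $A_{11}z_1=sz_1$ and $\bar Cz_1=0$ with $s\in\Cu$. Put
  $z=S^{-1}(z_1,0)$ and $v=-A_{21}z_1$. Then $sz=\tilde Az+\tilde Bv$ and
  $\tilde Cz=0$. So $ze^{st}$, with the state of $U_1$ at zero, is a
  solution of the loop with input $d=ve^{st}$ and output zero. As the loop
  is stable, this gives $T(s)v=0$, hence $v=0$, hence $z=0$. Thus
  $(\bar C,A_{11})$ is detectable.
\end{proof}

\subsection{Protocol design for full-state coupling}

\begin{corollary}
  In continuous time, let $C=I$, let $(A,B)$ be stabilizable and let $P>0$
  satisfy \eqref{P}. Then $u_i=-\rho B\T P\zeta_i$ solves Problem
  \ref{prob} for every $\rho>0$.
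\end{corollary}

\begin{proof}
  Lemma \ref{lem-eig} with $\kappa=\rho\lambda$ and $\gamma=0$ shows that
  $A-\rho\lambda BF$ is stable for $\lambda\in\Omega$. Apply Lemma
  \ref{lem-net}.
\end{proof}

\section{Scale-free protocol design: Discrete-time case}

\begin{assumption}\label{ass-d}
  The discrete-time agent is stabilizable, detectable and neutrally stable.
\end{assumption}

\subsection{Protocol design for partial-state coupling}

The protocol is that of \cite{lss}, now with a formula for the gain bound.

\begin{tcolorbox}[colback=white]
  Choose $P>0$ satisfying \eqref{P} and $H$ with $A-HC$ stable. Take
  \begin{equation}\label{dprot}
    \chi_i^+=(A-HC)\chi_i+H\zeta_i,\qquad u_i=-\delta B\T PA\chi_i,
  \end{equation}
  and define, with $1/0=\infty$,
  \[
    \gamma=\sup_{|s|\ge1}\bigl\|B\T PA(sI-A+HC)^{-1}B\bigr\|<\infty,\qquad
    \delta^*=\frac1{\|B\T PB\|+2\gamma}.
  \]
\end{tcolorbox}

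\begin{theorem}\label{th-d}
  For discrete-time agents satisfying Assumption \ref{ass-d}, Problem
  \ref{prob} is solvable. Protocol \eqref{dprot} solves it for every real
  $\delta$ with $0<\delta\le\delta^*$.
\end{theorem}

\begin{proof}
  Let $\lambda\in\Omega$ and $\kappa=\delta\lambda$, so that
  $2\re(1/\kappa)>1/\delta\ge\beta+2\gamma$. Suppose that $(x,\chi)$ is an
  eigenvector of the $\lambda$-loop for some $s\in\Cu$:
  \[
    sx=Ax+Bu,\qquad s\chi=(A-HC)\chi+\lambda HCx,\qquad u=-\delta F\chi .
  \]
  Then $e=x-\chi/\lambda$ satisfies $(sI-A+HC)e=Bu$, and therefore
  \[
    \|Fx+u/\kappa\|=\|Fe\|\le\gamma\|u\| .
  \]
  Lemma \ref{lem-eig} gives $x=0$ and $u=0$. Hence $e=0$ and $\chi=0$, a
  contradiction. Now apply Lemma \ref{lem-net}.
\end{proof}

\subsection{Protocol design for full-state coupling}

\begin{corollary}
  In discrete time, let $C=I$, let $(A,B)$ be stabilizable and let $P>0$
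  satisfy \eqref{P}. Then $u_i=-\varepsilon B\T PA\zeta_i$ solves Problem
  \ref{prob} whenever $\varepsilon>0$ and $\varepsilon\|B\T PB\|\le1$.
\end{corollary}

\begin{proof}
  Lemma \ref{lem-eig} with $\kappa=\varepsilon\lambda$ and $\gamma=0$ shows
  that $A-\varepsilon\lambda BF$ is stable for $\lambda\in\Omega$. Apply
  Lemma \ref{lem-net}.
\end{proof}

\section{Examples}

\subsection{Continuous-time MAS}

Let the agent be a minimal realization of
\[
  G(s)=\frac1{s(s^2+1)}\begin{pmatrix}(s-1)^2&1\end{pmatrix}.
\]
It satisfies Assumption \ref{ass-c} and is not left-invertible. With
$w=1/(s+1)$ and $g=(s+1)^2/(s(s^2+1))$ we have
$G=g\begin{pmatrix}(1-2w)^2&w^2\end{pmatrix}$. Euclid's algorithm gives
$(1-2w)^2(1+4w)+w^2(12-16w)=1$. Step I then yields
$h=\frac1{s+1}+\frac1s+\frac{2s}{s^2+1}$, and Step II yields
\[
  K(s)=\frac hg\begin{pmatrix}1+4w\\12-16w\end{pmatrix}
  =\frac{4s^3+3s^2+2s+1}{(s+1)^4}\begin{pmatrix}s+5\\12s-4\end{pmatrix},
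  \qquad GK=h .
\]

\subsection{Discrete-time MAS}

Let $A=B=C=H=P=1$. Then $\beta=\gamma=1$ and $\delta^*=1/3$. The
$\lambda$-loop has characteristic polynomial $s^2-s+\delta\lambda$. A
directed cycle with scaled weights $a\in(0,1)$ has the Laplacian eigenvalue
$\lambda=a(1-e^{\mathrm i\theta})$, where $\theta=2\pi/N$. For large $N$,
the root near $1$ is $s=1-\delta\lambda-(\delta\lambda)^2+O(\theta^3)$, so
\[
  |s|^2=1+\delta a(3\delta a-1)\theta^2+O(\theta^3).
\]
If $\delta>1/3$, synchronization therefore fails for $a$ close to $1$ and
$N$ large. For this agent and this choice of $H$ and $P$, the bound
$\delta^*$ is exact.

\section{Conclusion}

We have reproved the scale-free synchronization theorems of \cite{lss}
under their original hypotheses, Assumptions \ref{ass-c} and \ref{ass-d},
for fixed graphs containing a directed spanning tree. In continuous time,
the hypotheses make the agent equivalent, up to bistable factors, to a
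diagonal positive real system, and those factors give the protocol. In
discrete time, one eigenvector inequality gives both synchronization and an
explicit range of gains.

\begin{thebibliography}{99}

\bibitem{fax} J.~A. Fax and R.~M. Murray. Information flow and cooperative
  control of vehicle formations. \emph{IEEE Trans. Automat. Control},
  49:1465--1476, 2004.

\bibitem{kailath} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{li} Z.~Li, Z.~Duan, G.~Chen, and L.~Huang. Consensus of multiagent
  systems and synchronization of complex networks: a unified viewpoint.
  \emph{IEEE Trans. Circuits Syst. I}, 57:213--224, 2010.

\bibitem{lss} Z.~Liu, A.~Saberi, and A.~A. Stoorvogel. Scale-free
  noncollaborative linear protocol design for a class of homogeneous
  multi-agent systems. \emph{IEEE Trans. Automat. Control}, 69:3333--3340,
  2024. Numbering refers to arXiv:2306.01582.

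\bibitem{ren} W.~Ren and R.~W. Beard. Consensus seeking in multiagent
  systems under dynamically changing interaction topologies. \emph{IEEE
  Trans. Automat. Control}, 50:655--661, 2005.

\bibitem{squaring} A.~Saberi and P.~Sannuti. Squaring down by static and
  dynamic compensators. \emph{IEEE Trans. Automat. Control}, 33:358--365,
  1988.

\bibitem{scb} P.~Sannuti and A.~Saberi. Special coordinate basis for
  multivariable linear systems: finite and infinite zero structure,
  squaring down and decoupling. \emph{Int. J. Control}, 45:1655--1704, 1987.

\bibitem{ssl} A.~A. Stoorvogel, A.~Saberi, and Z.~Liu. The role of local
  bounds on neighborhoods in the network for scale-free state
  synchronization of multi-agent systems. arXiv preprint, October 2023.

\bibitem{ssn} A.~A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh. Scale-free
  $\delta$-level coherent output synchronization of multi-agent systems
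  with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

\bibitem{tegling} E.~Tegling, B.~Bamieh, and H.~Sandberg. Scale fragilities
  in localized consensus dynamics. \emph{Automatica}, 153:111046, 2023.

\bibitem{tuna-c} S.~E. Tuna. Synchronizing continuous-time neutrally stable
  linear systems via partial-state coupling. arXiv:0801.3185, 2008.

\bibitem{tuna-d} S.~E. Tuna. Synchronizing discrete-time neutrally stable
  linear systems via partial-state coupling. arXiv:0801.2945, 2008.

\bibitem{vidyasagar} M.~Vidyasagar. \emph{Control System Synthesis: A
  Factorization Approach}. MIT Press, 1985.

\bibitem{wcq} D.~Wang, W.~Chen, and L.~Qiu. Synchronization of diverse
  agents via phase analysis. arXiv:2211.04261, 2022.

\bibitem{zcg} J.-L. Zhang, X.~Chen, and G.~Gu. State consensus for
  discrete-time multi-agent systems over time-varying graphs.
  arXiv:1710.03398, 2017.

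\end{thebibliography}

\end{document}
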